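# Tight LogLog lower bounds for bucketed and multi-pass Jaccard sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperMinHash shrinks each MinHash bucket to a $\log\log n$-bit exponent and a short mantissa. We determine how much of the exponent can be saved. We assume a random oracle, a sufficiently small additive error $\epsilon$ in the Jaccard index, and a universe of size $n\ge\epsilon^{-3}$.

If a sketch consists of $w$-bit buckets that are updated without reading one another, the optimal number of buckets is
$$\Theta\left(1+\frac{\epsilon^{-2}}{\log(1+2^w/\log n)}\right)$$
for every $w$. The lower bound allows arbitrary update rules, assumes no mergeability, and holds on sorted streams without duplicates.

With $p$ passes over streams of unbounded length and a free pass counter, the optimal memory is $\Theta\big(\frac1{p\epsilon^2}+\log\frac1\epsilon+\log(1+\frac{\log n}{p})\big)$ bits. Without the free counter, no number of passes fixed in advance brings it below $\log\log n-O(1)$.

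## 1 Introduction

A system that compares large sets pays for memory twice: while it builds their summaries, and while it stores them. For the Jaccard index $t(A,B)=|A\cap B|/|A\cup B|$, storage is well understood. Once a MinHash sketch [2] is finished, it can be cut down to a fingerprint of $O(\epsilon^{-2})$ bits, whatever the sizes of the sets [3]. The cost of building it is less clear. *Does every bucket have to track how large the set has become? Could we avoid that by reading the data again?*

### 1.1 HyperMinHash

Yu and Weber [1] write each minimum hash value in floating point. The exponent is a HyperLogLog register [5] of $\log\log n$ bits, and it is the only part of their sketch that grows with $n$. Each bucket is updated from its own contents and the incoming item alone. The same is true of Flajolet–Martin bitmaps [4], MinHash, HyperLogLog and SetSketch [7]. Yu and Weber suggest saving space with the method of Kane, Nelson and Woodruff [6], in which all buckets consult one shared offset.

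### 1.2 Count-distinct lower bounds

With a random oracle, count-distinct needs $\Omega(\epsilon^{-2}+\log\log n)$ bits. The second term counts the possible answers, so it is charged only once.

Pettie and Wang [10] find the optimal constant for a class of mergeable sketches that they call linearizable. The closest results we know are by Jiang, Wang and Yao [11], in the same Poissonized model. They bound the integrated Fisher information of a mergeable sketch by its number of states. They also show that the memory–variance product of one family of separately updated registers, a relaxation of ExaLogLog, diverges with $n$. These results do not cover arbitrary update rules or repeated passes. Aden-Ali et al. [12] show that $k$ approximate counters cannot share their $\log\log n$ cost, but their counters measure $k$ different quantities.

### 1.3 Jaccard index lower bounds

Communication complexity gives a bound of $\Omega(\epsilon^{-2})$ bits [8], [9], hence $\Omega(\epsilon^{-2}/p)$ with $p$ passes. Since small fingerprints exist, a reduction that gives $A$ to one player and $B$ to the other cannot show any growth with $n$. The multi-pass information bounds of Braverman et al. [13] concern other problems, and also lose a factor of $p$.

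### 1.4 The cost of the exponent

We prove that an accurate sketch made of separately updated buckets, of widths $w_1,\dots,w_k$, satisfies
$$\sum_{i=1}^k\log\left(1+\frac{2^{w_i}}{\log n}\right)=\Omega(\epsilon^{-2}).$$
Thus the first $\log\log n$ bits of *each* bucket contribute no more than one useful bit. We also prove that, on streams of unbounded length, $p$ passes reduce the $\log\log n$ term by only an *additive* $\log p$. Both results assume small $\epsilon$ and $n\ge\epsilon^{-3}$, and both have matching constructions.

Several tools are borrowed. We hide bits in a set by the reduction of Jayram, Kumar and Sivakumar [14]. Padding a stream at random until an algorithm takes a normal form is an idea used by Li, Nguyen and Woodruff [15] for turnstile streams. The facts about idempotent measures in Lemma 8 are classical [16]. State changes were studied as a streaming resource in [18], and our way of counting them is a discrete form of the kinetic uncertainty relation [19].

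## 2 Methods

A piece of a stream acts on a bucket as a map from states to states. To record something about a new, larger scale of the input, the bucket must use spare capacity or forget something. Forgetting shrinks the image of the map, and an image of size $2^w$ can shrink fewer than $2^w$ times. Spread over $\log n$ scales, this leaves about $\log(1+2^w/\log n)$ bits per scale.

A multi-pass algorithm can enter a piece of the stream in any state, so there we must follow the whole map. It can also store information by permuting states, and we control this with chains of subgroups.

Logarithms are base 2, and $x_+=\max(x,0)$. All sets lie in $[n]$.

### 2.1 Implementation details

We first describe the matching algorithms, which repackage HyperLogLog registers using offsets as in [6]. Their analysis is in Section 2.3.

A *register* has its own independent hash values $\rho(x)\in\{0,1,\dots\}$, with $\mathbb P(\rho(x)\ge a)=2^{-a}$. Its value on a set $Y$ is $M(Y)=\max_{x\in Y}\rho(x)$, with $M(\varnothing)=0$. Put $Q=\lceil\log n\rceil+1$.

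#### 2.1.1 Narrow buckets

Let $D=2^w-1$. *Slice* $i\ge0$ of a register stores $\min\{(M-iD)_+,D\}$ in $w$ bits. A slice is updated or merged by taking a maximum. The first $\lceil(Q+3)/D\rceil$ slices determine $\min(M,Q+3)$.

#### 2.1.2 Wide buckets

For $h$ registers, let $E_j=\sum_{i\le h}(M_i-j)_+$. A *pack* stores the least offset $z\ge0$ with $E_z\le2h$, together with the numbers $(M_i-z)_+$. If $z>Q$, it stores only an overflow symbol. A pack has at most $(Q+2)8^h$ states.

The offset never falls as the set grows. Packs can therefore be updated and merged exactly, by taking maxima and then raising the offset as needed.

For $0\le j\le Q$, a pack determines $T_j=\min(E_j,2h+1)$. When $h=1$, the slices also determine $T_j$.

#### 2.1.3 Estimating the Jaccard index

Use $k$ packs and one *pilot* register $M_0$, capped at $Q$.

1. Set $j=\min\{M_0(A\cup B)+4,\,Q\}$.
2. Let $f(y)$ be the mean of $T_j$ on a set of size $y$.
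3. For each $Y\in\{A,B,A\cup B\}$, choose the integer $\hat y_Y\in[0,2^{j-1}]$ for which $f(\hat y_Y)$ is closest to the average of $T_j(Y)$ over the packs.
4. Return $(\hat y_A+\hat y_B)/\hat y_{A\cup B}-1$, or $0$ if the denominator vanishes.

### 2.2 Proofs

A *stream of $A$* is a finite sequence whose set of items is $A$. Algorithms have free access to a random oracle $\omega$, and may toss fresh coins. Only memory kept between items is charged. The position in the stream is not supplied. An algorithm is *$\epsilon$-accurate* if, on every permitted input with $A\cup B\ne\varnothing$, it returns $t(A,B)\pm\epsilon$ with probability at least $2/3$.

**Definition 1.** A *bucketed sketch* has buckets of $w_1,\dots,w_k$ bits and reads a stream of $A$ once. The new content of each bucket is any function of its old content, the item, the oracle and the coins. Buckets may share hash values and coins. The estimator sees all the buckets, the oracle, and the whole of $B$.

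**Definition 2.** A *$p$-pass algorithm* has $s$ bits of memory. Each pass reads a stream of $A$ and then a stream of $B$, with items marked by their set. The memory is updated after each item and each pass, and the answer is computed from the final memory. The number $p$ may depend arbitrarily on $n$ and $\epsilon$. The algorithm *has a counter* if it is told the pass number for free.

In the following theorems, $c,\epsilon_0>0$ are absolute constants, $\epsilon\le\epsilon_0$, and $n\ge\epsilon^{-3}$.

**Theorem 1.** *A bucketed sketch that is $\epsilon$-accurate on sorted streams without duplicates satisfies*
$$\sum_{i=1}^k\log(1+2^{w_i}/\log n)\ge c\,\epsilon^{-2}.$$
*The same holds if, instead, it estimates $|A|$ to relative error $\epsilon$ with probability $2/3$ on all streams in which each item occurs at most twice.*

**Theorem 2.** *A $p$-pass algorithm with a counter that is $\epsilon$-accurate on all streams satisfies $p2^s\ge c\,\epsilon^{-2}\log n$. Without a counter, $2^s\ge c\,\epsilon^{-2}\log n$ for every $p$.*

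The proof of Theorem 2 uses extremely long streams. Short streams give nearly the same bound.

**Theorem 3.** *If a $p$-pass algorithm with a counter is $\epsilon$-accurate on sorted streams without duplicates, then $W=p2^s$ satisfies $W\log(2W)\ge c\,\epsilon^{-2}\log n$. If it has neither a counter nor fresh coins, this holds with $W=2^s$.*

**Theorem 4.** *For $\epsilon$-accuracy on all streams:*

*(a) For every $w\ge1$, the least number of $w$-bit buckets is $\Theta\big(1+\epsilon^{-2}/\log(1+2^w/\log n)\big)$. This is attained by a mergeable sketch that also estimates cardinalities.*

*(b) The least memory of a $p$-pass algorithm with a counter is $\Theta\big(\frac1{p\epsilon^2}+\log\frac1\epsilon+\log(1+\frac{\log n}p)\big)$. For $p\le\log n$, it lies between $\log\frac{\log n}p-O(1)$ and $\log\frac{\log n}p+O(\epsilon^{-2})$.*

#### 2.2.1 A tree of sorted sets

Let $m=\lceil\epsilon^{-2}\rceil$, and let $\kappa$ be the largest odd integer not exceeding $(20\epsilon)^{-2}$. Put $L=\lfloor\log_4(n/4m)\rfloor$. For small $\epsilon_0$ we have $\kappa\ge80$ and $L=\Theta(\log n)$.

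Take a complete binary tree of height $L$. Give each internal node $v$ of height $j$ a block of $2m4^j$ consecutive items, placed after the blocks of its left subtree and before those of its right subtree. This uses fewer than $4m4^L\le n$ items.

Divide the block of $v$ into $2m$ groups of size $4^j$, indexed by $[m]\times\{\pm1\}$. For $y\in\{\pm1\}^m$, let $D_v(y)$ be the union of the groups $(l,y_l)$.

Independently draw a uniform matrix $Z\in\{\pm1\}^{m\times\kappa}$ and a uniform vector $X_v\in\{\pm1\}^\kappa$ for each internal node. For a set $\mathcal V$ of internal nodes, define
$$A(\mathcal V)=\bigcup_{v\in\mathcal V}D_v(\operatorname{sign}(ZX_v)).$$

**Lemma 5.** *Let $\mathcal V$ contain $v$ and lie in the subtree of $v$. Let $S$ be the summary of $A(\mathcal V)$ under a scheme that gives $\epsilon$-accurate estimates from the summary, $\omega$ and $B$. Then $I(X_v;S\mid\omega,Z)\ge\kappa/40$.*

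*Proof.* Write $A=A(\mathcal V)$ and $y=\operatorname{sign}(ZX_v)$. Let $z$ be column $i$ of $Z$, and let $\theta$ be the fraction of coordinates in which $y$ and $z$ agree.

Given $X_v$, the coordinates agree independently, each with probability $(1+\beta X_{v,i})/2$. Here $\beta\ge1/(2\sqrt\kappa)\ge10\epsilon$ is the probability that $\kappa-1$ random signs sum to zero. The conditional variance of $\theta$ is at most $\epsilon^2/4$. By Chebyshev's inequality, $X_{v,i}(\theta-\frac12)>3\epsilon$ with probability at least $15/16$.

Query $B=D_v(z)$, and let $j$ be the height of $v$. The number $R=|A|+|B|$ depends only on $\mathcal V$ and is less than $3m4^j$. Also
$$\theta\,m4^j=|A\cap B|=R\,\frac{t(A,B)}{1+t(A,B)}.$$
An estimate of $t$ within $\epsilon$, clipped to $[0,1]$, therefore gives $\theta$ within $3\epsilon$. So each $X_{v,i}$ can be recovered with probability at least $2/3-1/16>0.6$. Fano's inequality now bounds the information below by $\kappa(1-H_2(0.4))\ge\kappa/40$, where $H_2$ is binary entropy. ∎

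In a stream without duplicates, the coins for each item can be drawn in advance and included in $\omega$. Each item then acts as a fixed map on states. We compose maps from left to right.

Let $c_v$ be the map of the items chosen in the block of $v$, and $g_v$ the map of all items chosen in its subtree. At a leaf, $g_v$ is the identity. If $v$ has left and right children $v^-$ and $v^+$, then
$$g_v=g_{v^-}\,c_v\,g_{v^+}.$$
The *rank* $\operatorname{rk}$ of a map is the size of its image. A product has rank at most that of any consecutive run of its factors.

*Proof of Theorem 1.* Write $N_i=2^{w_i}$, and let $\operatorname{rk}_i$ denote rank on bucket $i$. Choose a uniform root-to-leaf path. Let $v_1,\dots,v_J$ be the nodes at which it turns left, listed from the bottom up, so that $\mathbb EJ=L/2$.

Put $b_l=g_{v_l^+}$, and let $b_0$ be the identity. Starting from the initial sketch $S_0$, obtain $S_l$ by applying $c_{v_l}b_l$ to $S_{l-1}$. Then $S_l$ is the sketch of a sorted set, to which Lemma 5 applies with $v=v_l$.

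Fix $\omega$, $Z$ and the path. The three variables $X_{v_l}$, $b_l$ and $(S_{l-1},b_{l-1})$ are independent. Let $F=(b_{l-1},X_{v_l},b_l)$. Since $S_l$ is a function of $S_{l-1}$ and $F$,
$$
\begin{aligned}
I(X_{v_l};S_l)&\le I(X_{v_l};S_l\mid b_l)\le H(S_l\mid b_l)-H(S_l\mid F)\\
&=H(S_l\mid b_l)-H(S_{l-1}\mid b_{l-1})+H(S_{l-1}\mid S_l,F).
\end{aligned}\tag{1}
$$

We bound the last term one bucket at a time. Bucket $i$ of $S_{l-1}$ lies in the image of $b_{l-1}$, and $c_{v_l}b_l$ sends it to bucket $i$ of $S_l$. A map from $r$ points onto $r'$ points has fibers of size at most $1+r-r'$. As $b_{l-1}c_{v_l}b_l$ is a consecutive run of factors of $g_{v_l}$, we get
$$H(S_{l-1}\mid S_l,F)\le\sum_i\mathbb E\log(1+d_{l,i}),\qquad d_{l,i}=\operatorname{rk}_i(b_{l-1})-\operatorname{rk}_i(g_{v_l})\ge0.$$

Next,
$$\sum_ld_{l,i}\le N_i+\sum_l\big(\operatorname{rk}_i(g_{v_l^+})-\operatorname{rk}_i(g_{v_l})\big).$$
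Fix all the maps and average over the path. Left and right turns are equally likely, so the last sum has the same mean as the corresponding sum over right turns. The latter is the total increase in rank along the rightward edges of the path. Rank never falls as we descend, so this increase is at most $N_i$. Hence $\mathbb E\sum_ld_{l,i}\le2N_i$.

Now sum (1) over $l$ and average over $\omega$, $Z$ and the path. The first two terms telescope to at most $\sum_iw_i$. Pad each sequence $(d_{l,i})_l$ with zeros to length $L$ and apply Jensen's inequality. Together with Lemma 5, this gives
$$\frac{L\kappa}{80}\le\sum_i\Big(w_i+L\log\big(1+\tfrac{2N_i}L\big)\Big)\le3L\sum_i\log\big(1+\tfrac{N_i}L\big).$$
The last step uses $\log(1+ax)\le a\log(1+x)$ for $a\ge1$, with $a=L$ and $a=2$. The same inequality lets us replace $L$ by $\log n$ at the cost of a constant factor.

For a count-distinct sketch, the decoder in Lemma 5 feeds $B$ into the sketch. It learns $|A\cap B|=R-|A\cup B|$ within $\epsilon R$, which is all that the lemma used. ∎

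For several passes we need a version of (1) for whole maps. Let $\ker g$ be the partition of the domain into fibers. For a random map $g:[W]\to[W]$, define
$$\eta(g)=H(g\mid\ker g,\operatorname{im}g),\qquad\Phi(g)=\eta(g)+(2+5\log W)(W-\mathbb E\operatorname{rk}g).$$
Then $0\le\Phi\le W(2+6\log W)$.

**Lemma 6.** *Let $a,X,b$ be independent, where $a$ and $b$ are random maps on $[W]$. Let $g=a\,c(X)\,b$ for a map $c(X)$ determined by $X$. Then*
$$I(X;g)\le1+\Phi(g)-\tfrac12\big(\Phi(a)+\Phi(b)\big).$$

*Proof.* Put $d_a=\operatorname{rk}a-\operatorname{rk}g$, $d_b=\operatorname{rk}b-\operatorname{rk}g$ and $d=d_a+d_b$. Let $C=(\ker a,\operatorname{im}b)$. This is independent of $X$, so
$$I(X;g)\le H(g\mid C)-H(g\mid C,X).$$

The pair $(\ker g,\operatorname{im}g)$ arises from $C$ by $d_a$ mergers of two classes and $d_b$ deletions of a point. Each operation has at most $W^2$ possibilities. Comparison with the distribution $2^{-d-1}$ gives $H(d)\le1+\mathbb Ed$. Thus
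$$H(g\mid C)\le\eta(g)+1+(1+2\log W)\,\mathbb Ed.\tag{2}$$

Let $F=(\ker a,\operatorname{im}a,X,b)$. Given $F$, the map $a$ is a bijection between known classes and known points. The map $c(X)b$ divides these points into $\operatorname{rk}g$ fibers, of sizes $n_1,n_2,\dots$, and $g$ reveals the fiber to which each class goes. At most $\prod n_i!\le W^{\sum(n_i-1)}=W^{d_a}$ possibilities for $a$ remain. Therefore
$$H(g\mid C,X)\ge H(g\mid F)=H(a\mid F)-H(a\mid g,F)\ge\eta(a)-\mathbb Ed_a\log W.$$

Condition instead on $(a,X,\ker b,\operatorname{im}b)$. Now $g$ reveals the value of $b$ on all but $d_b$ of its classes, so in the same way
$$H(g\mid C,X)\ge\eta(b)-\mathbb Ed_b\log W.$$
Subtracting the average of these two bounds from (2) proves the lemma. ∎

*Proof of Theorem 3.* Include the coins of every pass in $\omega$. Each item of $A$ acts as a map on $p$ disjoint copies of the state set, one for each pass. With neither a counter nor fresh coins, one copy suffices.

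The composite map of $A$, together with $\omega$ and $B$, determines the run. So Lemma 5 applies to $S=g_v$. Let $\Phi_j$ be the average of $\Phi(g_v)$ over $\omega$, $Z$ and the nodes of height $j$, where $\Phi$ is computed with $\omega$ and $Z$ fixed. Lemma 6 gives
$$\Phi_j-\Phi_{j-1}\ge\kappa/40-1\ge\kappa/80.$$
Summing over $j$ gives $W(2+6\log W)\ge L\kappa/80$. ∎

#### 2.2.2 Streams of unbounded length

Theorem 2 rests on the following simulation. Let $W=p2^s$ if the algorithm has a counter, and $W=2^s$ otherwise.

**Proposition 7.** *Suppose a $p$-pass algorithm is $\epsilon$-accurate on all streams. Then there is a one-pass summary of $A$, of unrestricted size, with these properties:*

- *its next state is determined by its current state, the item and $\omega$;*
- *its final state, with $\omega$ and $B$, gives an $\epsilon$-accurate estimate;*
- *its state changes at most $3W$ times on every stream.*

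Let $\mathcal M_W$ be the compact semigroup of $W\times W$ row-stochastic matrices. For probability measures $\alpha,\beta$ on $\mathcal M_W$, write $\alpha\beta$ for the law of the product of independent samples. These measures form a compact metrizable space in the weak topology. Their product is jointly continuous, and the support of $\alpha\beta$ is the product of the supports.

Write $\delta_x$ for a point mass. A measure or matrix is *idempotent* if it equals its square. Every nonempty compact semigroup contains an idempotent [16].

An idempotent $e\in\mathcal M_W$ of rank $r$ factors as $e=UV$, where $U$ and $V$ are row-stochastic and $VU=I_r$. The rows of $V$ are the stationary laws of the recurrent classes of $e$, and $U$ holds the absorption probabilities. The map
$$x\mapsto VxU\tag{3}$$
is a rank-preserving isomorphism from $e\mathcal M_We$ to $\mathcal M_r$, with inverse $y\mapsto UyV$.

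**Lemma 8.** *Let $\nu$ be an idempotent measure with support $K$. Then $\nu\delta_z\nu=\nu$ for all $z\in K$. For each idempotent $e\in K$ of rank $r$, the set $eKe$ is a group, which (3) identifies with a subgroup of $\operatorname{Sym}(r)$.*

*Proof.* For continuous $\phi$, put $\psi(x)=\int\phi(xy)\,d\nu(y)$. Let $X,Y$ be independent with law $\nu$. Idempotence shows that $\mathbb E[\psi(XY)\mid X]=\psi(X)$, and that $XY$ has law $\nu$. Expanding the square gives $\mathbb E(\psi(XY)-\psi(X))^2=0$. By continuity,
$$\delta_{xz}\nu=\delta_x\nu\qquad\text{for all }x,z\in K.$$
Averaging over $x$ proves the first claim.

Taking supports gives $xzK=xK$. For $g\in eKe$ we thus have $gK=egK=eK$, and so $g(eKe)=eKe$. Every element of the monoid $eKe$ has a right inverse, so it is a group. A stochastic matrix with a stochastic inverse is a permutation matrix. ∎

For a finite group $G$, let $\ell(G)$ be the largest number of strict inclusions in a chain of subgroups. For normal $N$ we have $\ell(G)\le\ell(N)+\ell(G/N)$. Babai [17] proved that $\ell(\operatorname{Sym}(d))\le2d-3$ for $d\ge2$. We use only the consequence $\ell(\operatorname{Sym}(d))\le2d-1$ for $d\ge1$.

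For an idempotent measure $\nu$ with support $K$, define
$$\Psi(\nu)=\max_{e=e^2\in K}\big[\ell(eKe)+3(W-\operatorname{rank}e)\big]\in\{0,\dots,3W\}.$$

**Lemma 9.** *If $\nu\ne\nu'$ are idempotent measures with $\nu\nu'=\nu'\nu=\nu'$, then $\Psi(\nu')\ge\Psi(\nu)+1$.*

*Proof.* The supports satisfy $KK'=K'K=K'$. Let $e$ attain $\Psi(\nu)$, let $r$ be its rank, and put $G=eKe$. The compact semigroup $eK'e\subseteq K'$ contains an idempotent $f$, of rank $r-d$ for some $d\ge0$. Put $G'=fK'f$. It suffices to show that
$$\ell(G)\le\ell(G')+3d-1.\tag{4}$$

*Case $d=0$.* By (3), $f=e$. Hence $Ke\subseteq K'$ and $G\subseteq G'$. Suppose that $G=G'$. For $z\in K'$, Lemma 8 gives
$$\nu\delta_z\nu=(\nu\delta_e\nu)\delta_z(\nu\delta_e\nu)=\iint\nu\,\delta_{exzye}\,\nu\;d\nu(x)\,d\nu(y)=\nu,$$
because $exzye\in G'=G\subseteq K$. Then $\nu'=\nu\nu'\nu=\nu$, a contradiction. So $G$ is a proper subgroup of $G'$, and (4) holds.

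*Case $d\ge1$.* Use (3) to work in $\mathcal M_r$, where $G$ permutes $[r]$. Factor $f=U'V'$ there, with $V'U'=I_{r-d}$. For $g\in G$ we have $fgf\in G'$. Hence $\pi(g)=V'gU'$ is the permutation matrix that represents $fgf$.

For each $i\le r-d$, choose $y_i$ with $V'(i,y_i)>0$, and let $C_i=\{u\in[r]:U'(u,i)=1\}$. The sets $C_i$ are disjoint. If $\pi(g)$ sends $i$ to $j$, then
$$\sum_uV'(i,u)\,U'(ug,j)=1,$$
which forces $y_ig\in C_j$. In particular $y_i\in C_i$.

It follows that every $G$-image of $Y=\{y_1,\dots,y_{r-d}\}$ consists of one point from each $C_j$. The orbit of $Y$ thus has size at most
$$\prod_j|C_j|\le2^{\sum_j(|C_j|-1)}\le2^d.$$

Let $G_Y$ be the setwise stabilizer of $Y$. Each $g\in G_Y$ acts on $Y$ as $\pi(g)$. The image of this action embeds in $G'$, and its kernel embeds in $\operatorname{Sym}(d)$. So $\ell(G_Y)\le\ell(G')+2d-1$.

Finally, follow any increasing chain of subgroups of $G$. The orbit of $Y$ never shrinks. At each strict step, either the stabilizer of $Y$ grows or the orbit at least doubles. Hence $\ell(G)\le\ell(G_Y)+d$, which gives (4). ∎

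*Proof of Proposition 7.* For any probability measure $\alpha$, the averages $\frac1a\sum_{i=1}^a\alpha^i$ converge to an idempotent measure $\overline\alpha$. Indeed, every limit point $\nu$ satisfies $\alpha\nu=\nu\alpha=\nu$. Any two limit points therefore satisfy $\nu=\nu\nu'=\nu'$.

Given $\omega$, an item $x$ of $A$ acts by a transition matrix $P_x\in\mathcal M_W$. With a counter, this matrix has one diagonal block per pass. A stream $\sigma$ acts by the product $P_\sigma$ of these matrices. Present $B$ in sorted order. The probability of any event concerning the output is then a polynomial in the entries of $P_\sigma$.

The state of our summary is an idempotent measure. It starts at $\delta_I$, and item $x$ updates it by
$$\nu\ \longmapsto\ \nu'=\overline{\nu\,\delta_{P_x}\,\nu}.$$
We have $\nu\nu'=\nu'\nu=\nu'$, so Lemma 9 allows at most $3W$ changes. To answer a query, draw $P$ from the final measure. Then simulate the algorithm, using $P$ for each scan of $A$.

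It remains to check accuracy. Call a family of measures indexed by $\omega$ *admissible for $A$* if it is a limit, in probability over $\omega$, of laws of $P_\sigma$. Here $\sigma$ must be drawn from finitely supported distributions on streams of $A$ that *do not depend on $\omega$*.

Admissibility for $A$ is preserved by finite averages and by limits in probability. By concatenation, the product of families admissible for $A$ and $A'$ is admissible for $A\cup A'$. By induction, our state after a stream of $A$ is admissible for $A$.

The success probability is at least $2/3$ for each approximating distribution. For fixed $\omega$, it is a bounded continuous function of the measure. By bounded convergence, it is at least $2/3$ in the limit. ∎

*Proof of Theorem 2.* We show that the summary of Proposition 7 must change often. Put $m_j=2^j\lceil\epsilon^{-2}\rceil$, and let $L'=\Theta(\log n)$ be the largest $j$ with $m_j\le n$.

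Generate a stream in phases $j=1,\dots,L'$. Phase $j$ has $m_j$ independent steps. Each step appends a uniform item of $[m_j]$ with probability $q=1/2$, and otherwise does nothing. Let $\Gamma_j$ be the expected number of state changes in phase $j$.

Fix $j$, stop after that phase, and query $B=[m_j]$, so that $t=|A|/m_j$. Compare this with a second experiment, in which phase $j$ alone uses $q=(1+\gamma)/2$, where $\gamma=100\epsilon\le1/2$.

At least half of $B$ is absent when phase $j$ begins. An absent item stays absent with probability $(1-q/m_j)^{m_j}$, whose derivative in $q$ is at most $-1/4$ for $q\le3/4$. The means of $t$ in the two experiments therefore differ by at least $\gamma/16>6\epsilon$.

There are fewer than $2m_j$ steps, and each affects $|A|$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}t\le1/(2m_j)\le\epsilon^2/4$. In each experiment, the estimate is thus within $3\epsilon$ of the mean of $t$ with probability at least $2/3-1/16>0.6$. The two output laws have total variation distance at least $0.2$. By Pinsker's inequality, their relative entropy is at least $0.08$ nats.

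Now compare the laws of $\omega$ and the sequence of states. Consider a step of phase $j$ at which a fraction $a$ of the items of $B$ would change the state. The probability of a change is $a/2$ in the first experiment and $a'=(1+\gamma)a/2\le3/4$ in the second. Given a change, the new state has the same law in both. A step with $a=0$ contributes no relative entropy. Otherwise, by the $\chi^2$ bound, it contributes at most
$$\frac{(\gamma a/2)^2}{a'(1-a')}\le4\gamma^2\cdot\frac a2.$$

The chain rule and data processing give $4\gamma^2\Gamma_j\ge0.08$. Therefore $3W\ge\sum_j\Gamma_j=\Omega(\epsilon^{-2}\log n)$. ∎

### 2.3 Space-complexity analysis

**Lemma 10.** *There is an absolute constant $C$ such that, if $kh\ge C\epsilon^{-2}$, the estimator of Section 2.1.3 is within $\epsilon/2$ of $t(A,B)$ with probability at least $3/4$.*

*Proof.* Let $u=|A\cup B|$ and $j_0=\lceil\log u\rceil$. The pilot lies in $[j_0-3,j_0+3]$ except with probability $e^{-4}+1/16<0.1$. Fix such a pilot, so that $2u\le2^j\le256u$.

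Consider a set of size $y\le2^{j-1}$. For $a\ge1$ we have $\mathbb P(M\ge j+a)\le2^{-a-1}$. This gives $\mathbb EE_j\le h/2$ and $\operatorname{Var}T_j\le\operatorname{Var}E_j\le3h/2$.

With probability at least $1/2$ we have $E_j\le h$. In that case, one new item increases $T_j$ by at least the number of terms of $E_j$ that it raises. By convexity, the expected number of such terms is
$$\sum_i2^{-j-1-(M_i-j)_+}\ge h2^{-j-2}.$$
Hence $f(y+1)-f(y)\ge h2^{-j-3}$.

By Chebyshev's inequality, each of the three averages is within $\sqrt{30h/k}$ of its mean, except with probability $0.05$. All three sizes are then estimated within $O(u/\sqrt{kh})$, and the claim follows. ∎

*Proof of Theorem 4(a).* The lower bound is Theorem 1.

If $w<\log(Q+2)+3$, take $h=1$ and slice every register. This uses $O(\epsilon^{-2}(1+2^{-w}\log n))$ buckets, which is of the required order in this range.

Otherwise take $h=\lfloor(w-\log(Q+2))/3\rfloor$, which is $\Theta(\log(1+2^w/\log n))$. The pilot and each of $\lceil C\epsilon^{-2}/h\rceil$ packs then fit in one bucket.

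Both sketches merge exactly, and taking $B=\varnothing$ in the estimator gives a cardinality estimate. ∎

*Proof of Theorem 4(b).* Theorem 2 gives $s\ge\log(\log n/p)-O(1)$.

Next, take $\Omega(1/\epsilon)$ inputs whose Jaccard indices are more than $2\epsilon$ apart. For fixed randomness, each final state answers at most one of them correctly. So $2^s=\Omega(1/\epsilon)$.

Finally, distinguishing Hamming distance $\Delta\le a/2-\sqrt a$ from $\Delta\ge a/2+\sqrt a$ on $a$-bit strings requires $\Omega(a)$ bits of public-coin communication [9]. Encoding strings as sets of position–bit pairs gives $t=(a-\Delta)/(a+\Delta)$. With $a=\lfloor\epsilon^{-2}/9\rfloor$, the two cases differ by more than $2\epsilon$. So $ps=\Omega(\epsilon^{-2})$.

For the upper bounds, use $h=1$ and $k=\lceil C\epsilon^{-2}\rceil$. Once computed, the answer is rounded to a multiple of $\epsilon$ and kept through the remaining passes.

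*First algorithm.* Store all $2(k+1)$ registers of $A$ and $B$, pilots included, as excesses over one offset $z$. Raise $z$ just enough to keep their total excess at most $320(k+1)$. The excesses then take $O(k)$ bits.

Each register has expected excess at most $8$ over $(j_0-3)_+$. So the final offset is at most $(j_0-3)_+$ with probability at least $0.95$. If this and the event in Lemma 10 both hold, the estimator has all the values it needs. It succeeds with probability at least $0.7$.

Divide the possible offsets $0,\dots,Q$ into $p$ intervals, in increasing order. Pass $i$ starts at the bottom of interval $i$, and is abandoned if $z$ leaves that interval. The first completed pass ends with the correct offset and excesses. The memory is $\log\lceil(Q+1)/p\rceil+O(\epsilon^{-2})$. This proves the last claim of (b), and the case $p=1$.

*Second algorithm, for $p\ge2$.* Let $p'=\min(p-1,k)$, and form $b=\lfloor p/(p'+1)\rfloor$ rounds of $p'+1$ passes. Divide the pilot's range into at most $b$ intervals, each of length at most $\lceil(Q+1)/b\rceil$.

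The first pass of round $i$ keeps a clipped maximum. This shows whether the pilot of $A\cup B$ lies in interval $i$, and if so where. In that round, each remaining pass evaluates $T_j(A)$ and $T_j(B)$ for up to $\lceil k/p'\rceil$ registers, at four bits per register. It adds these values and their maxima to three running totals. The memory is
$$O\big(\log(1+Q/b)+k/p'+\log k\big).$$
Since $b\ge p/(2k+2)$ and $k/p'=O(1+k/p)$, this is the required bound. ∎

## 3 Results

The table specializes Theorem 4(a). Its entries are optimal up to constant factors among bucketed sketches, for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-3}$.

| Bucket width | Buckets | Total bits |
|---|---|---|
| $1$ | $\epsilon^{-2}\log n$ | $\epsilon^{-2}\log n$ |
| $\frac12\log\log n$ | $\epsilon^{-2}\sqrt{\log n}$ | $\epsilon^{-2}\sqrt{\log n}\,\log\log n$ |
| $\log\log n+O(1)$ | $\epsilon^{-2}$ | $\epsilon^{-2}\log\log n$ |
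| $\log\log n+r$, with $1\le r\le\epsilon^{-2}$ | $\epsilon^{-2}/r$ | $\epsilon^{-2}(1+r^{-1}\log\log n)$ |

Flajolet–Martin bitmaps and HyperLogLog are the first and third rows, so they lie on the same optimal curve. A replacement for HyperMinHash with $O(\epsilon^{-2})$ separately updated buckets of equal width must keep $\log\log n-O(1)$ bits in each. This remains true if it gives up unions and cardinality estimates, and receives its input sorted and deduplicated.

The proofs of Theorems 2 and 3 use only the action of the stream of $A$ on the memory. They therefore also bound the working memory needed to generate a Jaccard fingerprint, when the fingerprint is sent to a write-only output between passes. For fixed $\epsilon\le\epsilon_0$, generating a $b$-bit MinHash in this way needs $(1-o(1))\log\log n$ bits, even with $(\log n)^{o(1)}$ passes over sorted data.

The restriction on coins in the last sentence of Theorem 3 is necessary. Give each bucket a random permutation $\pi$ of $[n]$. While the bucket is empty, let item $x$ fill it with a one-bit hash with probability $\lambda^{\pi(x)}$. Without duplicates, for small $\lambda$ and $p\gg\lambda^{-n}$, the bucket is filled by the minimum item with probability close to one. This generates one-bit MinHash in $O(\epsilon^{-2})$ bits. Theorem 2 shows that unrestricted duplicates defeat every such method that has no counter.

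## 4 Conclusion

We have determined, up to constant factors, the trade-off between bucket width and bucket count, and between memory and passes, for additive Jaccard estimation with a random oracle, small $\epsilon$ and $n\ge\epsilon^{-3}$. The exponent of HyperMinHash can be shared, by widening the buckets or letting them read a common offset. On unrestricted streams it can also be partly replaced by a free pass counter, which saves about as many bits as the counter holds.

We have not optimized the constants, and the lower bounds are too weak numerically to constrain 64-bit implementations. We do not know whether the factor $\log(2W)$ in Theorem 3 is needed. The corresponding trade-offs for relative error at small Jaccard index also remain open.
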